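# Separating Changepoints from Additive Bursts of Outliers that Outlast the Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust changepoint methods tell a change from a cluster of outliers by how long it lasts. We show that the two can be separated in distribution even when the clusters last longer than the segments. Our noise is a stationary Gaussian process plus IID additive bursts of bounded length that are passed through a stable autoregression. All of its ingredients are unknown, including the burst length, and the bursts need only a second logarithmic moment. The jumps of the signal are stationary and light-tailed, and runs of consecutive changepoints have bounded length, as happens if every segment has at least two observations. We prove that the law of the data then determines the laws of the jumps and of the noise increments. If the Gaussian autocovariance decays polynomially, a single procedure asymptotically recovers the posterior changepoint probabilities, given the differenced data, of an analyst who knows both laws. We give no rate or efficient algorithm for it. If the noise consists only of bursts of known maximum length, segments have at least three observations, and the jumps have a known bound and a mean square bounded away from zero, we estimate the moments of the jumps at rate $n^{-1/2+\epsilon}$. By contrast, general $m$-dependent noise requires segments of length of order $m$, and for bursts of arbitrary shape and unbounded length no minimum segment length is enough.

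## 1 Introduction

Outliers rarely arrive one at a time. A probe in a bore-hole fails for a short stretch, or a person walks past a wireless device, and several consecutive readings are disturbed. These two examples motivated Fearnhead and Rigaill (2019), who detect changes by minimising a penalised cost with a bounded loss. With the loss capped at $K^2$ and a penalty $\beta$, their method reports no segment shorter than about $\beta/K^2$. Shorter excursions are treated as outliers. They close by raising the question of how many similar observations should count as a new segment and not as correlated outliers.

The natural answer is that a segment should last longer than the memory of the noise, and existing theory reflects this. Guarantees under dependent noise (Lavielle and Moulines, 2000; Chakar et al., 2017; Romano et al., 2022; Cho and Fryzlewicz, 2024) concern changes that are individually detectable. For jumps of fixed size this requires segments that grow with the sample size. Difference-based methods can estimate the variance of independent noise when segments have length two (Hao et al., 2023), and the autocovariance of $m$-dependent noise when segments are several times longer than $m$ (Tecuapetla-Gómez and Munk, 2017).

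We show that for a large class of noise processes no such relation is needed. Take a signal whose segments have between two and ten observations. Add flat bursts of outliers lasting up to fifty observations, an autoregression with Cauchy innovations, and long-memory Gaussian noise. Tell the analyst none of these details. Our results show that the data still determine how often the signal changes, by how much, and how the noise behaves. No method can label every short segment correctly in such data, but asymptotically one can do as well as if the model had been known.

The reason is that independent bursts will sometimes pile up, in every possible arrangement, whereas there is an arrangement that the changepoints avoid. We show that this one restriction ties the local behaviour of the signal to high-order dependence at arbitrarily long range, which the noise cannot imitate.

The closest work is on deconvolution with unknown noise, which goes back to Kotlarski (1967). Gassiat and Rousseau (2016) and Gassiat et al. (2020) identify hidden Markov signals in IID noise of unknown law. Gassiat et al. (2022) require two blocks of coordinates across which the noise is independent and the signal is suitably dependent. From the last two papers we take the idea of comparing the zeros of two moment generating functions and then applying Hadamard's theorem. Their conditions can fail here: our noise need not be independent at any lag, and our signal may be independent beyond a short lag. To our knowledge, identifiability in this setting is new.

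Section 2 gives the model, the identifiability theorem and its limits. Section 3 turns identifiability into a procedure, and Section 4 gives an explicit formula and a nearly parametric rate in a narrower model. Proofs are in the Appendices.

## 2 Model Definition

We observe $Y_t=\mu_t+Z_t$ for $t=0,\ldots,n$, where the signal $\mu$ and the noise $Z$ are independent sequences indexed by the integers. Write

$$J_t=\mu_t-\mu_{t-1},\qquad D_t=Z_t-Z_{t-1},\qquad X_t=Y_t-Y_{t-1}=J_t+D_t .$$

We call $t$ a changepoint if $J_t\ne0$. We work with the differences $X$. Every location-invariant method depends on the data only through them, including penalised cost methods whose loss is a function of the residual.

### 2.1 Noise with Bursts of Outliers

Let $B$ be the backshift operator. We assume

$$Z_t=G_t+W_t,\qquad \phi(B)W_t=\sum_{i=0}^q\xi_{t-i}(i). \tag{1}$$

Here $G$ is any centred stationary Gaussian process, possibly zero. The vector $\xi_s=(\xi_s(0),\ldots,\xi_s(q))$ is the burst that starts at time $s$. The bursts are IID and independent of $G$. Their law is arbitrary subject to $\mathrm E\log^2(1+|\xi_0|)<\infty$, and may put most of its mass at zero. The real polynomial $\phi$ has $\phi(0)=1$ and no zeros in the closed unit disc.

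We take $W$ to be the causal solution. It is an almost surely convergent sum of contributions from the bursts. Burst $s$ contributes nothing before time $s$, and at most $C\theta^{t-s}|\xi_s|$ in absolute value at time $t\geq s$, for constants $C$ and $\theta<1$.

This class is closed under independent sums. It contains causal ARMA processes with heavy-tailed innovations, and patches of outliers of random shape and bounded length. It also contains the additive outliers, innovation outliers and transient changes of Fox (1972) and Tsay (1988), when these arrive independently over time.

### 2.2 Identifiability

We need two conditions on the signal. The first is that, for some $R$,

$$J_{t+1}J_{t+2}\cdots J_{t+R}=0\quad\text{for all }t. \tag{2}$$

With $R=2$ this says that every segment has at least two observations. Larger $R$ allows segments of length one, provided they do not come in arbitrarily long runs. The second is that, for some $\alpha>0$,

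$$\mathrm E\exp(|J_0|^{1+\alpha})<\infty. \tag{3}$$

This covers bounded and Gaussian jumps.

**Theorem 2.1.** *Consider two models, each with noise of the form (1) and a stationary jump process satisfying (2) and (3). They may have different $q$, $\phi$, $R$ and $\alpha$. If they give the same law to the process $X$, then they give the same law to $J$ and the same law to $D$.*

No Markov, mixing or genericity assumption is placed on the signal, and $q$ may far exceed every segment length.

A special case shows where the information comes from. Suppose the noise is Gaussian, $R=2$ and $\mathrm EJ_0=0$. The fourth cumulants of the noise vanish and $J_0J_1=0$, so

$$\operatorname{cum}(X_0,X_0,X_1,X_1)=-(\mathrm EJ_0^2)^2,$$

whatever the autocorrelation of the noise. Bursts contribute to cumulants of every order, when these exist at all, so the general case needs a different argument.

Neither condition can simply be dropped. Without (2), IID noise could be counted as signal. For (3), take IID noise with characteristic function $(1-|u|)_+$, and a signal of isolated bumps of length two with IID heights. The law of the data involves the characteristic function of the heights only on $[-2,2]$. Both $(1-|u|/2)_+$ and its extension with period four are characteristic functions (Feller, 1971, Section XV.2). The second law has mass $1/2$ at zero, so it gives the same data from half as many changepoints.

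### 2.3 Alternative Models for Correlated Outliers

The structure in (1) also matters. Recall that $Z$ is $m$-dependent if $(Z_s)_{s\le t}$ and $(Z_s)_{s>t+m}$ are independent for every $t$.

**Theorem 2.2.**

*(i) The conclusion of Theorem 2.1 holds if, in both models, the noise is stationary and $m$-dependent, the jumps are stationary and satisfy (3), and all segments have length at least $m+2$.*

*(ii) For every $L$ there is a non-constant stationary binary signal, with all segments of length at least $L$, that is $(3L-2)$-dependent.*

*(iii) For every $L$ there are a non-constant stationary binary signal $\mu$, with all segments of length at least $L$, and noise processes $Z^{\pm}_t=\sum_{s\le t}\xi^\pm_s(t-s)$, with $Z^-$ independent of $\mu$, such that $\mu+Z^-$ and $Z^+$ have the same law. In each noise process the bursts are IID, and a burst lasts longer than $k$ with probability at most $2^{-k}$.*

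The signal in (ii) can equally be read as $m$-dependent noise with no changes, whenever $m\ge3L-2$. So the question of how many observations make a segment has three answers. Two are enough under (1). Order $m$ are necessary and sufficient under general $m$-dependence. No number is enough if bursts can have arbitrary shapes and unbounded length.

## 3 Estimating the Changepoints

Fix a tolerance $h\ge0$, and let $I_t$ indicate that there is a changepoint within distance $h$ of $t$. We want a probability $\hat p_t$ for this event. We fit a model by minimum distance and then choose the sliding-window rule that is best under the fitted model. Competing with such rules is standard in universal denoising with known noise (Sivaramakrishnan and Weissman, 2008); see Gemelos et al. (2006) for uncertain memoryless noise.

### 3.1 The Procedure

A *model* is a pair $(\pi,\chi)$ of laws for $J$ and $D$. Its *data law* is the convolution $\pi*\chi$. Let $\mathcal M_k$ consist of the models in which

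* $J$ is stationary, $J_1\cdots J_k=0$ and $\mathrm E\exp\{\max(1,|J_0|)^{1+1/k}\}\le3k$; and
* $D$ comes from (1), with $q$, $\deg\phi$, $\operatorname{Var}G_0$ and $\mathrm E\log^2(1+|\xi_0|)$ all at most $k$, and with no zeros of $\phi$ in $|z|<1+1/k$.

These sets increase with $k$.

Fix a list of rules $r_1,r_2,\ldots:\mathbb R^{\mathbb Z}\to[0,1]$. We require every continuous, compactly supported $[0,1]$-valued function of finitely many coordinates to be a uniform limit of rules in the list. After padding the list with zeros, we may assume that $r_i$ depends only on coordinates $-i,\ldots,i$ and is $i$-Lipschitz in the maximum norm. The distance

$$d(P,P')=\sum_i2^{-i}\left|\int r_i\,dP-\int r_i\,dP'\right|$$

metrises weak convergence. Define a smoothed indicator and the corresponding risk by

$$\sigma_k(J)=\min\Big\{1,\;k\max_{|s|\le h}|J_s|\Big\},\qquad \mathcal R_{ik}(\pi,\chi)=\mathrm E\{r_i(J+D)-\sigma_k(J)\}^2 .$$

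Let $k_n$ be the largest $k\le\log n$ with the following property, or $1$ if there is none. Whenever two models in $\mathcal M_k$ have data laws within $3/\log n$, their laws for $D$ are within $1/k$, and so are their risks $\mathcal R_{ik}$ for every $i\le k$. This sequence is deterministic and does not depend on the true model.

Extend $X_1,\ldots,X_n$ periodically, and let $\hat P_n$ be the law of a uniformly random shift of this sequence. The procedure has three steps.

1. Choose $(\hat\pi,\hat\chi)\in\mathcal M_{k_n}$ to minimise $d(\hat P_n,\pi*\chi)$ to within $1/\log n$. For measurability, take the first such model in a fixed countable dense set.
2. Choose $\hat\imath\le k_n$ to minimise $\mathcal R_{ik_n}(\hat\pi,\hat\chi)$.
3. Report $\hat p_t=r_{\hat\imath}\{(X_{t+s})_s\}$, using the periodic extension near the ends.

### 3.2 Asymptotic Optimality

The signal need not be random. For a deterministic signal we replace (3) by

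$$\sup_n\frac1n\sum_{t=1}^n\exp(|J_t|^{1+\alpha})<\infty, \tag{4}$$

and to assess changepoint labels we ask that very small jumps be rare:

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\#\{1\le t\le n:0<|J_t|<\eta\}=0. \tag{5}$$

**Theorem 3.1.** *Assume (1), with $\operatorname{Cov}(G_0,G_t)=O(t^{-a})$ for some $a>0$.*

*(i) Let $J$ be deterministic and satisfy (2) and (4). Then $d(\hat\chi,\chi)\to0$ in probability, where $\chi$ is the law of $D$. If (5) also holds, then for every $w$ and every continuous $r:\mathbb R^{2w+1}\to[0,1]$,*

$$\frac1n\sum_{t=1}^n(\hat p_t-I_t)^2\le\frac1n\sum_{t=1}^n\{r(X_{t-w},\ldots,X_{t+w})-I_t\}^2+o_p(1).$$

*(ii) Let $J$ be stationary and satisfy (2) and (3). Then*

$$\frac1n\sum_{t=1}^n\mathrm E\big\{\hat p_t-\Pr(I_t=1\mid X_1,\ldots,X_n)\big\}^2\to0 .$$

Suppose that false and missed labels have fixed costs. The excess expected cost of thresholding $\hat p_t$ in place of the posterior probability is at most a constant times their mean absolute difference. So under (ii), no location-invariant method has a smaller limiting expected cost per observation. This includes penalised cost methods whose loss and penalty are chosen with knowledge of the true model.

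## 4 An Explicit Formula and a Rate of Convergence

We now take $G=0$ and $\phi=1$, so that the noise is a sum of bursts of length at most $q+1$. We assume that all segments have at least three observations.

Let $\Lambda(u)=\log\mathrm E\exp(\sum_{s=0}^Nu_sJ_s)$, and let subscripts denote partial derivatives. If $1\le|s-t|\le2$ then $J_sJ_t=0$, so $\Lambda_{s,t}+\Lambda_s\Lambda_t=0$. Differentiating in $u_N$ gives

$$\Lambda_{s,t,N}+\Lambda_{s,N}\Lambda_t+\Lambda_s\Lambda_{t,N}=0. \tag{6}$$

Write this for the pairs $(t-1,t)$, $(t,t+1)$ and $(t-1,t+1)$. Multiply the three equations by $\Lambda_{t+1,N}$, $\Lambda_{t-1,N}$ and $-\Lambda_{t,N}$ respectively, and add. We obtain

$$2\Lambda_t\,\Lambda_{t-1,N}\Lambda_{t+1,N}=\Lambda_{t-1,t+1,N}\Lambda_{t,N}-\Lambda_{t-1,t,N}\Lambda_{t+1,N}-\Lambda_{t,t+1,N}\Lambda_{t-1,N}. \tag{7}$$

If $N\ge t+q+3$, no burst affects both $X_N$ and one of $X_{t-1},X_t,X_{t+1}$. Every factor in (7) with a subscript $N$ can then be read from the log characteristic function of the data, because the noise cancels from the mixed differences. So (7) expresses $\Lambda_t$ through observable quantities. We will show that its multiplier is not identically zero when the jumps have positive variance, however large $N$ is.

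To use this, fix $w\geq1$, set $N=w+q+3$, and suppose $|J_t|\le b$. Let

$$\mathcal K=\{x\in[-b,b]^{N+1}:x_sx_t=0\text{ whenever }1\le|s-t|\le2\}.$$

For a law $\pi$ on $\mathcal K$, let $M_\pi$ be its moment generating function and $\Phi_\pi$ its characteristic function. Let $\pi_n$ be the empirical law of $(J_l,\ldots,J_{l+N})$ for $l=1,\ldots,n-N$. Let $\hat\Phi$ be the empirical characteristic function of the corresponding windows of $X$.

Write $u^s$, $u^N$ and $u^{sN}$ for $u$ with the indicated coordinates set to zero, and put

$$T_s(f,g)(u)=f(u)f(u^{sN})g(u^s)g(u^N)-f(u^s)f(u^N)g(u)g(u^{sN}).$$

Our estimator $\tilde\pi$ minimises, to within $1/n$ and over laws on $\mathcal K$,

$$\sum_{s=0}^{w+1}\|T_s(\hat\Phi,\Phi_\pi)\|_{L^2([-1,1]^{N+1})}. \tag{8}$$

This adapts the contrast of Gassiat and Rousseau (2016), and requires no fit of the noise.

**Theorem 4.1.** *Assume (1) with $G=0$, $\phi=1$ and $q$ known; no moment condition on the bursts is needed. Let the signal be deterministic, with all segments of length at least three, $|J_t|\le b$ for a known $b$, and $n^{-1}\sum_{t=1}^nJ_t^2\ge\eta>0$. Then for every $U,\epsilon>0$,*

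$$\sup_u|M_{\tilde\pi}(u)-M_{\pi_n}(u)|=O_p(n^{-1/2+\epsilon}),$$

*uniformly over such signals. The supremum is over complex $u$ supported on coordinates $1,\ldots,w$ with $\|u\|_1\le U$.*

By Cauchy's formula, every fixed joint moment of $w$ consecutive jumps is estimated at this rate. If the jumps are known to be integers, the indicator of a change is a polynomial in the jump, so the proportion of changepoints is estimated at this rate too. The burst length affects the constant but not the exponent. Rates of this form were obtained for noise with independent coordinates by Capitao-Miniconi and Gassiat (2023).

## 5 Discussion

Under (1)–(3), the distinction between a change and a cluster of outliers is fixed by the law of the data. It does not have to be imposed through a threshold on duration. Theorem 2.2 shows that this depends on how the outliers are correlated.

Our results describe what is statistically possible. The procedure of Section 3 rests on compactness, and we give neither a rate nor an efficient implementation. The constant in Theorem 4.1 may grow quickly with $q$. Condition (2) is an exact restriction, and we have not quantified the effect of rare violations. We also require outliers to be added to the signal, so faults that replace the observation are not covered. Identity (7) seems the most promising starting point for a practical method.

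## Appendix A: Proof of Theorem 2.1

Primes refer to the second model. Choose $q$, $R$ and $\alpha$ that are valid for both. On a finite window of times, let $M(u)=\mathrm E\exp(\sum_tu_tJ_t)$. Jensen's inequality, stationarity and the bound $xy\le x^{1+1/\alpha}+y^{1+\alpha}$ for $x,y\ge0$ give

$$|M(u)|\le\mathrm E\exp(\|u\|_1|J_0|)\le C\exp(\|u\|_1^{1+1/\alpha}).$$

So $M$ is entire. Let $\Sigma$ be the covariance matrix of the increments of $G$ on the window, and put $\tilde M(u)=M(u)\exp(u^\top\Sigma u/2)$. This function has the same zeros as $M$, and order at most $\rho=\max(2,1+1/\alpha)$.

A *hypersurface piece* is a non-empty, connected, locally closed complex submanifold of codimension one. In $\mathbb C$ it is a point. We use two standard facts.

* Let $f$ and $f'$ be entire on $\mathbb C^N$ and not identically zero. Either $f/f'$ extends to an entire function without zeros, or there is a hypersurface piece $V$ near which one of $f/f'$ and $f'/f$ is holomorphic and vanishes on $V$. This follows by comparing divisors (Griffiths and Harris, 1978, Section 1.1).
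* Two non-zero entire functions on $\mathbb C$ of order at most $\rho$, with the same zeros and multiplicities, have quotient $e^P$ with $P$ a polynomial of degree at most $\rho$. This follows from Hadamard's factorisation theorem.

Condition (2) enters through the following lemma, which is proved at the end of this section.

**Lemma A.1.** *On the window $\{1-R,\ldots,N\}$, with $N\ge1$, there is no hypersurface piece $V\subset\mathbb C^N$ such that $M$ vanishes on $\mathbb C^R\times V$.*

The proof of the theorem has four parts.

**Part 1: removing the bursts.** Write $\psi(z)=\phi(z)\phi'(z)=\sum_{i=0}^p\psi_iz^i$. Fix $N\ge t>p+q+1$ and work on the window $\{1-R,\ldots,N\}$. Write $u=(x,y)$, where $x$ holds the coordinates up to time $0$. Let $v=\sum_i\psi_ie_{t-i}$, where the $e_s$ are coordinate vectors. This vector is supported on positive times.

Split the increments of $W$ as $A^-+A^+$, the contributions of bursts starting at times $s\le0$ and $s\ge1$. These are independent, and $A^+$ is zero up to time $0$. Also $\phi(B)A^-_l=0$ for $l>q+1$, so $v^\top A^-=\psi(B)A_t^-=0$.

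Let $\Psi$ and $\Psi^+$ be the characteristic functions of $A^-+A^+$ and $A^+$. For small real $u$ and $z$,

$$\frac{\Psi(u+zv)}{\Psi(u)}=\frac{\Psi^+(u+zv)}{\Psi^+(u)},$$

which does not depend on $x$. The same holds in the second model, with the same $v$.

Equality of the data laws gives $\tilde M(iu)\Psi(u)=\tilde M'(iu)\Psi'(u)$. Fix a small real $z$ and define the entire functions

$$F(u)=\tilde M(u+izv)\tilde M'(u),\qquad F'(u)=\tilde M'(u+izv)\tilde M(u).$$

Neither vanishes at the origin, and $F/F'$ does not depend on $x$ for small imaginary $u$. Put $f(y)=F(0,y)$ and $f'(y)=F'(0,y)$. By the identity theorem,

$$F(x,y)f'(y)=F'(x,y)f(y)\quad\text{for all complex }x,y. \tag{9}$$

**Part 2: comparing zeros.** Suppose $f/f'$ is holomorphic near a hypersurface piece $V$ and vanishes on it. By (9), $F$ vanishes on the connected manifold $\mathbb C^R\times V$. One of its two factors must then vanish identically there. This contradicts Lemma A.1, applied to $V$ or a translate of it. The same argument applies to $f'/f$. Hence $f/f'$ is entire and has no zeros.

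Near the origin let $H(y)=\log\tilde M(0,y)-\log\tilde M'(0,y)$. Apply Hadamard's theorem to $f$ and $f'$ on each complex line through the origin. It shows that $H(y+izv)-H(y)$ has no Taylor terms in $y$ of degree above $\rho$. This holds for all small real $z$, so the directional derivative $\partial_vH$ has no such terms either.

Let $\delta_r(t_1,\ldots,t_r)$ be the difference between the joint cumulants of $J$ and $J'$ at these times. For $r>\rho+1$ the Gaussian terms do not contribute, and we have shown that

$$\sum_{i=0}^p\psi_i\,\delta_r(t-i,t_2,\ldots,t_r)=0$$

whenever $t>p+q+1$ and $t_2,\ldots,t_r\ge1$. By stationarity this holds for all integers $t,t_2,\ldots,t_r$. The array $\delta_r$ is bounded and $1/\psi$ has summable coefficients, so $\delta_r=0$. Thus on every window $M=e^PM'$ for a real polynomial $P$ with $P(0)=0$.

**Part 3: the polynomial is linear.** Fix a time $t$ in the window, and real values $y$ for all other coordinates. As a function of $\zeta=u_t$, we have $M(\zeta,y)=\int e^{\zeta j}\,\omega_y(dj)$, where $\omega_y$ is a finite measure equivalent to the law of $J_t$. By (2), $\Pr(J_t=0)\ge1/R$.

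For real $\sigma$, the function $\tau\mapsto M(\sigma+i\tau,y)$ is bounded. Its average over $[0,T]$ tends to $\omega_y(\{0\})>0$, so it does not tend to zero as $\tau\to\infty$. The same is true of $M'$. If the polynomial $\tau\mapsto\operatorname{Re}P(\sigma+i\tau,y)$ were not constant, it would tend to $\pm\infty$ and force one of $M$ and $M'$ to zero. So it is constant for each $\sigma$.

By the Cauchy–Riemann equations, $\partial_\zeta P$ is real for all complex $\zeta$, and hence equals some $c(y)$. Then $\omega_y$ is a multiple of $\omega'_y$ shifted by $c(y)$. As $\omega'_y$ has an atom at zero, $c(y)$ is an atom of the law of $J_t$. There are only countably many atoms and $c$ is continuous, so $c$ is constant. This applies to every $t$, and therefore

$$P(u)=(\mathrm EJ_0-\mathrm EJ'_0)\sum_tu_t .$$

**Part 4: conclusion.** We have $n^{-1}\sum_{t=1}^nX_t=n^{-1}\sum_{t=1}^nJ_t+(Z_n-Z_0)/n$. The last term tends to zero in probability. By the ergodic theorem, the limit law therefore has mean $\mathrm EJ_0$. Hence $\mathrm EJ_0=\mathrm EJ'_0$ and $M=M'$.

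Finally, $M(iu)$ is analytic and equals one at the origin, so it is non-zero on a dense set of real $u$. The characteristic functions of $D$ and $D'$ agree on that set, and hence everywhere. $\square$

**Proof of Lemma A.1.** We use induction on $N$. Let $r$ be the largest integer with $\Pr(J_1\cdots J_r\ne0)>0$, where an empty product equals one. Then $0\le r<R$. Suppose $M$ vanishes on $\mathbb C^R\times V$. Differentiating in the first $R$ variables at zero shows that

$$g(y)=\mathrm E\Big[(J_{1-r}\cdots J_0)^2\exp\Big(\sum_{t=1}^Ny_tJ_t\Big)\Big]$$

vanishes on $V$. By the choice of $r$, we have $g(0)>0$, and $J_1=0$ whenever $J_{1-r}\cdots J_0\ne0$. So $g$ does not depend on $y_1$. If $N=1$, then $g$ is a positive constant, a contradiction.

Let $N>1$. The projection of $V$ onto $(y_2,\ldots,y_N)$ lies in the zero set of $g$, so it has empty interior. Both $V$ and the target have dimension $N-1$. By the inverse function theorem, the differential of the projection is singular at every point of $V$. That is, $e_1$ is everywhere tangent to $V$.

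Writing $V$ locally as a graph, we see that it contains the product of a disc in $y_1$ and a hypersurface piece $V_1\subset\mathbb C^{N-1}$. By the identity theorem in $y_1$, $M$ vanishes on $\mathbb C^{R+1}\times V_1$. Setting the first variable to zero and shifting time by one contradicts the induction hypothesis. $\square$

## Appendix B: Proof of Theorem 2.2

**Part (i).** Keep the notation $\delta_r$. For small real $u$, $\log M(iu)-\log M'(iu)$ is the difference of the log characteristic functions of $D'$ and $D$. It is therefore additive over two groups of times when the second starts at least $m+2$ after the first ends. So $\delta_r$ vanishes whenever its arguments split into two such non-empty groups.

Suppose $r$ is the smallest order with $\delta_r\ne0$. Lower cumulants agree, so $\delta_r$ is also the difference of the $r$th moments. These moments vanish if two of the times differ by between $1$ and $m+1$. Thus $\delta_r$ is zero unless all its arguments coincide, where it takes a value $c\ne0$.

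It follows that the $r$th cumulants of $\sum_{t=1}^NJ_t$ and $\sum_{t=1}^NJ'_t$ differ by $Nc$. But this difference is determined by the laws of $Z_N-Z_0$ and $Z'_N-Z'_0$, which do not depend on $N$ once $N>m$. This is a contradiction. So $M=M'$, and the laws of $D$ agree as in Appendix A.

**Part (ii).** Take IID fair bits $\varepsilon_s$. Call $s$ a start if $\varepsilon_s=1$ and the preceding $2L-1$ bits are zero. Set $\mu_t=1$ if there is a start in $\{t-L+1,\ldots,t\}$, and $\mu_t=0$ otherwise. Starts are at least $2L$ apart, so all segments have length at least $L$. Also $\mu_t$ depends only on $\varepsilon_{t-3L+2},\ldots,\varepsilon_t$.

**Part (iii).** We represent a signal as a Poisson sum of bursts with a *signed* intensity. This device is familiar from cluster expansions and from quasi-infinitely divisible laws (Lindner et al., 2018).

Build the signal by concatenating independent blocks. With probability $1-p$ a block is a single zero. With probability $p$ it is $L$ ones followed by $L$ zeros. This is a function of a finite, irreducible, aperiodic Markov chain, and we let $\mu$ be its stationary version.

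Fix a finitely supported real $u$. Let $F_s$ be the expectation of $\exp(i\sum_{t\ge s}u_t\mu_t)$ given that a block starts at $s$. With $b_s=\exp\{i(u_s+\cdots+u_{s+L-1})\}$,

$$F_s=(1-p)F_{s+1}+p\,b_sF_{s+2L}. \tag{10}$$

We have $F_s=1$ to the right of the support of $u$. As $s\to-\infty$, $F_s$ tends to $\mathrm E\exp(i\sum_tu_t\mu_t)$.

Consider finitely supported sequences $x=(x_0,x_1,\ldots)$ of non-negative integers. Let $\ell(x)$ be one plus the last index at which $x$ is non-zero, with $\ell(0)=0$. Real signed measures on these sequences with finite norm $\sum_x2^{\ell(x)}|\nu(x)|$ form a commutative Banach algebra under convolution. Its unit $\mathbf 1$ is the point mass at zero. The map $S$ that delays each sequence by one step is a homomorphism of norm at most two.

Let $\mathbf b$ be the point mass at the sequence of $L$ ones, and consider

$$\nu\mapsto\log\Big[(1-p)\mathbf 1+p\,\mathbf b*\exp\Big(-\sum_{l=1}^{2L-1}S^l\nu\Big)\Big].$$

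On the unit ball the exponential term is bounded and Lipschitz, with constants depending only on $L$. So for small $p$ this map is a contraction of the unit ball into itself. It preserves total mass zero, and hence has a fixed point $\nu$ of total mass zero. Put

$$\lambda_s=\sum_x\nu(x)\Big\{\exp\Big(i\sum_lu_{s+l}x_l\Big)-1\Big\}.$$

Taking Fourier transforms in the fixed point equation gives

$$e^{\lambda_s}=1-p+p\,b_s\exp(-\lambda_{s+1}-\cdots-\lambda_{s+2L-1}).$$

Thus $\exp(\sum_{t\ge s}\lambda_t)$ satisfies (10) with the same boundary values, and equals $F_s$. The characteristic function of $\mu$ is therefore $\exp(\sum_s\lambda_s)$. The sum converges absolutely because $|\nu|\{\ell>k\}\le2^{-k}$.

Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and let the bursts $\xi_s^\pm$ be IID compound Poisson with intensity $\nu^\pm$. Each lasts longer than $k$ with probability at most $2^{-k}$, so $Z^\pm$ are well defined. The ratio of the characteristic functions of $Z^+$ and $Z^-$ is $\exp(\sum_s\lambda_s)$, as required. $\square$

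## Appendix C: Proof of Theorem 3.1

We may assume $a<1$. By Markov's inequality, $\Pr(|\xi_0|>\theta^{-i/2})\le C/i^2$. Hence

$$\mathrm E\min\Big\{1,\sum_{i\ge l}\theta^i|\xi_{-i}|\Big\}\le C/l. \tag{11}$$

For fixed $k$, the constants here and in the bound on the contribution of a burst can be chosen uniformly over $\mathcal M_k$. We need one lemma, proved at the end of this section.

**Lemma C.1.** *Let $f_1,\ldots,f_n:\mathbb R^w\to[0,1]$ be $\lambda$-Lipschitz in the maximum norm, with $\lambda\ge1$. Then, with $C$ depending only on the noise,*

$$\operatorname{Var}\Big\{\frac1n\sum_{t=1}^nf_t(D_{t+1},\ldots,D_{t+w})\Big\}\le C(w/n+\lambda^2n^{-a}).$$

**Part 1: $k_n\to\infty$.** Fix $k$. The permitted laws of $J$, $G$ and $\xi_0$ form closed, tight sets, and the permitted polynomials form a compact set. By (11), the series for $W$ can be truncated with uniformly small error in probability. So the law of $D$ is continuous in these ingredients, and $\mathcal M_k$ is compact.

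The map from a model to its data law is continuous, and is injective by Theorem 2.1. Its inverse is therefore uniformly continuous on the image of $\mathcal M_k$. Each $\mathcal R_{ik}$ is continuous. So $k$ has the property defining $k_n$ for all large $n$, and $k_n\to\infty$.

**Part 2: deterministic signals.** Let $\pi^{(n)}$ be the law of a uniformly random shift of the periodic extension of $(J_1,\ldots,J_{n-1},0)$. By (2) and (4), there is a fixed $k_0$ such that $(\pi^{(n)},\chi)\in\mathcal M_{k_0}$ for all $n$.

Apply Lemma C.1 to $r_i$, treating the jumps as constants. At most $O(i)$ windows are affected by the ends of the series, so

$$\mathrm E\left|\int r_i\,d\hat P_n-\int r_i\,d(\pi^{(n)}*\chi)\right|\le Ci\,n^{-a/2}.$$

Thus $d(\hat P_n,\pi^{(n)}*\chi)\le1/\log n$ with probability tending to one. On this event, once $k_n\ge k_0$, the fitted data law is within $3/\log n$ of $\pi^{(n)}*\chi$. The definition of $k_n$ gives, for large $n$,

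$$d(\hat\chi,\chi)\le\frac1{k_n},\qquad\max_{i\le k_n}|\mathcal R_{ik_n}(\hat\pi,\hat\chi)-\mathcal R_{ik_n}(\pi^{(n)},\chi)|\le\frac1{k_n}. \tag{12}$$

This proves the first claim.

Let $L_n(i)$ be the average over $t\le n$ of $[r_i\{(X_{t+s})_s\}-\sigma_{k_n}\{(J_{t+s})_s\}]^2$. By Lemma C.1 and $k_n\le\log n$,

$$\mathrm E\max_{i\le k_n}|L_n(i)-\mathcal R_{ik_n}(\pi^{(n)},\chi)|\le Ck_n^2n^{-a/2}\to0.$$

With (12), this gives $L_n(\hat\imath)\le L_n(i)+o_p(1)$ for every fixed $i$. The smoothed indicator differs from $I_t$ only within distance $h$ of a non-zero jump smaller than $1/k_n$ in size. By (5), replacing it by $I_t$ changes all these averages by $o(1)$.

This proves the second claim for the rules in the list. By (4), the average laws of the windows $(X_{t-w},\ldots,X_{t+w})$ are tight. So a general continuous $r$ can be replaced by a compactly supported function, and then by a rule in the list, with arbitrarily small expected average error.

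**Part 3: stationary signals.** By the ergodic theorem, (4) holds almost surely. So does (5), since the conditional probability of $0<|J_0|<\eta$ given the invariant sigma-field decreases to zero with $\eta$. Condition on $J$, apply Part 2, and use bounded convergence. This gives

$$\limsup_n\frac1n\sum_t\mathrm E(\hat p_t-I_t)^2\le\inf_i\mathrm E\{r_i(X)-I_0\}^2=\mathrm E\{\Pr(I_0=1\mid X)-I_0\}^2,$$

where $X$ is the whole two-sided process. The equality follows from martingale convergence and the density of compactly supported continuous functions in $L^2$.

Put $p_{t,n}=\Pr(I_t=1\mid X_1,\ldots,X_n)$. Each $\mathrm E(p_{t,n}-I_t)^2$ is at least the right-hand side above. The result now follows from

$$\mathrm E(\hat p_t-I_t)^2=\mathrm E(\hat p_t-p_{t,n})^2+\mathrm E(p_{t,n}-I_t)^2.\qquad\square$$

**Proof of Lemma C.1.** Consider two terms whose windows are a distance $l\ge1$ apart, and split their covariance by conditioning on $W$. The Gaussian interpolation formula bounds the conditional covariance by $\lambda^2$ times the largest absolute covariance between increments of $G$ in the two windows. This is at most $C\lambda^2l^{-a}$.

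The two conditional means are bounded, $\lambda$-Lipschitz functions of increments of $W$. In the later one, delete all bursts that start by the end of the earlier window. This makes it independent of the earlier one, and by (11) changes it by at most $C\lambda/l$ in mean absolute value. So the full covariance is at most $C\lambda^2l^{-a}$ in size. Summing over pairs, and bounding the $O(nw)$ overlapping pairs by one, gives the result. $\square$

## Appendix D: Proof of Theorem 4.1

Take $0<\epsilon<1$. Constants may depend on $q,w,b,\eta,U,\epsilon$ and the noise law, but not on the signal. We use the following continuation lemma, proved at the end of this section.

**Lemma D.1.** *Let $F$ be entire on $\mathbb C^d$ with $|F(u)|\le A\exp(A\|u\|_1)$. Suppose the $L^2$ norm of $u\mapsto F(iu)$ on $[-c,c]^d$ is at most $\delta$. Then $\sup_{\|u\|_1\le U}|F(u)|\le C\delta^{1-\epsilon}$, where $C$ depends only on $d,A,c,U$ and $\epsilon$.*

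**Part 1: the contrast.** Let $\Phi_D$ be the characteristic function of $(D_0,\ldots,D_N)$. Each burst affects at most $q+2$ consecutive increments. So for $s\le w+1$ no burst affects both $D_s$ and $D_N$. Factorising over bursts gives

$$\Phi_D(u)\Phi_D(u^{sN})=\Phi_D(u^s)\Phi_D(u^N).$$

Since $\mathrm E\hat\Phi=\Phi_{\pi_n}\Phi_D$, it follows that

$$T_s(\mathrm E\hat\Phi,\Phi_\pi)(u)=\Phi_D(u)\Phi_D(u^{sN})\,T_s(\Phi_{\pi_n},\Phi_\pi)(u). \tag{13}$$

The terms of $\hat\Phi$ are bounded and finitely dependent, so $\mathrm E\|\hat\Phi-\mathrm E\hat\Phi\|_{L^2}^2\le C/n$. Replacing $\hat\Phi$ by its mean therefore changes (8) by $O_p(n^{-1/2})$, uniformly in $\pi$. Expression (13) vanishes at $\pi=\pi_n$, and its noise factor has modulus at least $1/2$ on some cube $[-c,c]^{N+1}$. Hence

$$\delta:=\max_{s\le w+1}\|T_s(\Phi_{\pi_n},\Phi_{\tilde\pi})\|_{L^2([-c,c]^{N+1})}=O_p(n^{-1/2}).$$

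In the rest of the proof we may assume that $\delta$ is small.

**Part 2: the long-range derivatives.** On the complex ball $\Omega=\{\|u\|_1<1/(2b)\}$ we have $|M_\pi-1|\le e^{1/2}-1<1$ for every law on $\mathcal K$. So $\Lambda=\log M_{\pi_n}$ and $\tilde\Lambda=\log M_{\tilde\pi}$ are holomorphic and uniformly bounded there. Put $H=\Lambda-\tilde\Lambda$.

Apply Lemma D.1 to $T_s(M_{\pi_n},M_{\tilde\pi})$. It shows that the exponential of

$$H(u)-H(u^s)-H(u^N)+H(u^{sN})$$

is within $C\delta^{1-\epsilon}$ of one on $\Omega$. This expression is continuous and vanishes at zero, so it is itself $O(\delta^{1-\epsilon})$. By Cauchy's formula, $H_{s,N}$ and its first derivatives are $O(\delta^{1-\epsilon})$ on $\Omega/2$, for all $s\le w+1$.

Both $\Lambda$ and $\tilde\Lambda$ satisfy (7). Subtracting the two identities gives, for $1\le t\le w$,

$$|H_t\,\Lambda_{t-1,N}\Lambda_{t+1,N}|\le C\delta^{1-\epsilon}\quad\text{on }\Omega/2. \tag{14}$$

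**Part 3: division.** For large $n$, $\pi_n$ lies in the compact set $\mathcal P$ of laws on $\mathcal K$ under which every coordinate has mean square at least $\eta/2$. Take any law in $\mathcal P$, with log moment generating function $\Lambda$. No coordinate is constant, since a non-zero constant would force its neighbour to vanish. So no $\Lambda_s$ is identically zero, and neither is $\Lambda_{N,N}$.

If $\Lambda_{s,N}\equiv0$ for some $s<N$, then (6) with $t=s+1$ gives $\Lambda_s\Lambda_{s+1,N}\equiv0$, so $\Lambda_{s+1,N}\equiv0$. Repeating this leads to $\Lambda_{N,N}\equiv0$, a contradiction. Thus $Q=\Lambda_{t-1,N}\Lambda_{t+1,N}$ is not identically zero.

We can therefore find $y\in\Omega/4$ such that $Q(\zeta y)\ne0$ for all $|\zeta|=1$. By continuity there is $c_1>0$ such that $u+\zeta y\in\Omega/2$ and $|Q(u+\zeta y)|\ge c_1$ whenever $\|u\|_1\le c_1$ and $|\zeta|=1$. The same $y$ and $c_1$ can be used for all laws in a neighbourhood of the given one. Finitely many such neighbourhoods cover $\mathcal P$, so $c_1$ can be chosen uniformly.

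Now use (14) and the maximum principle for $\zeta\mapsto H_t(u+\zeta y)$. We get $|H_t(u)|\le C\delta^{1-\epsilon}$ for $\|u\|_1\le c_1$ and $1\le t\le w$. Since $H(0)=0$, the same bound holds for $|M_{\pi_n}(u)-M_{\tilde\pi}(u)|$ when $u$ is also supported on $1,\ldots,w$.

A second use of Lemma D.1 gives the bound $C\delta^{(1-\epsilon)^2}$ for $\|u\|_1\le U$. This is $O_p(n^{-1/2+\epsilon})$. $\square$

**Proof of Lemma D.1.** Enlarge $U$ so that the ball contains the cube. Let $F_r$ be the Taylor polynomial of $F$ of degree $r\ge2U$. Cauchy's estimate on the ball of radius $r$ gives $|F-F_r|\le(C/r)^r$ for $\|u\|_1\le U$.

Expanding in products of Legendre polynomials shows that the supremum of $|F_r|$ on this ball is at most $C^r$ times its $L^2$ norm on the cube. Hence, for some $C_0>1$,

$$\sup_{\|u\|_1\le U}|F(u)|\le C_0^r(\delta+r^{-r}).$$

For small $\delta>0$ take $r=\lceil\epsilon\log(1/\delta)/\log C_0\rceil$. Then $r^{-r}\le\delta$ and $C_0^r\le C_0\delta^{-\epsilon}$, which gives the claim. The case $\delta=0$ follows by taking a limit. For $\delta$ bounded away from zero, the claim follows from the growth bound on $F$. $\square$
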